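# Worst-Case Behavior of the Loglikelihood Ratio in Hilbert Space Dimension Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decide whether a quantum state needs $d$ or $d+1$ levels, one can compare the maximized likelihoods of the two models. For a true state of rank $r\ll d$, the Wilks theorem predicts a loglikelihood ratio of $2d+1$ on average. The theory of Scholten and Blume-Kohout, which accounts for positivity and assumes isotropic Fisher information, predicts about $6r$. We determine how far their prediction extends, in the large-sample limit, for finite informationally complete measurements with no zero-probability outcomes. For fixed $r$ and $d\to\infty$, the statistic converges in law to $4r+\chi^2_{2r}$ if the condition number $K$ of the Fisher information is $1+o(d^{-1/2})$, and this tolerance is sharp. For fixed $K>1$ and $1\ll r\ll d$, the largest possible mean is $(4+o(1))(\sqrt K-1)^2rd$. With no bound on $K$, its supremum is $(d-r)^2+2d$. When all Pauli observables are measured equally often, the worst-case mean over rank-$r$ states and choices of the extra level has order $r^{2/3}d$, for ranks between an absolute constant and $(d+1)/4$. For some rank-2 states, the Wilks test on Pauli data rejects the correct dimension with probability tending to one.

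---

Tomography starts with a choice of Hilbert space, and often the data must make that choice. An experimenter who suspects a leakage level, for instance, will fit the data with and without it and ask whether the improvement is more than noise.

Scholten and Blume-Kohout [1] showed that the constraint $\rho\ge0$ changes how much noise a model can fit. At a state of rank $r\ll d$, they found that a $d$-level model fits about $6rd$ degrees of freedom, far fewer than its $d^2-1$ parameters. Their derivation takes the Fisher information to be isotropic. They argued, with support from simulations, that the result should tolerate anisotropy.

Two conclusions are then tempting. One is that an extra level is worth about $6r$ for any well-conditioned measurement. The other is that the textbook value $2d+1$ is at least safe. But the test statistic is a small difference between two large quantities, so a good approximation to each need not describe it. This paper asks: *how much can one unnecessary level improve the fit?*

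Section I sets up the problem and reviews earlier work, and Section II states the results. Section III finds the worst case for Pauli tomography, and Section IV finds it for a given condition number. Section V derives the null distribution near isotropy.

## I. Introduction - Choosing a Hilbert Space Dimension

Let $\mathcal H_{d+1}$ have dimension $D=d+1$. Fix a unit vector $\nu$, the *extra level*, and put $\mathcal H_d=\nu^\perp$. The models $\mathcal M_d\subset\mathcal M_{d+1}$ are the sets of density matrices on these spaces. The true state $\rho_0\in\mathcal M_d$ has rank $r<d$, and $n=d-r$.

We write $\Pi_0$ for the projector onto the support of $\rho_0$, $\Pi$ for the projector onto its kernel within $\mathcal H_d$, and $\Pi_+=\Pi+\nu\nu^\dagger$. The traceless Hermitian matrices on $\mathcal H_{d+1}$ form a space $V_+$, and those with $X\nu=0$ form a subspace $V$. The Hilbert-Schmidt and operator norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\langle\cdot\rangle$ denotes expectation.

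A finite POVM $\{E_j\}$ on $\mathcal H_{d+1}$ is *regular* if it is informationally complete and $\mathrm{Tr}(E_j\rho_0)>0$ for every $j$. Its Fisher information
$$\mathcal I(X)=\sum_j\frac{\mathrm{Tr}(E_jX)^2}{\mathrm{Tr}(E_j\rho_0)}$$
is a positive definite form on $V_+$. Its *condition number* is the ratio of its extreme eigenvalues in the Hilbert-Schmidt metric.

The tangent cones of the models at $\rho_0$ are
$$T=\{X\in V:\Pi X\Pi\ge0\},\qquad T_+=\{X\in V_+:\Pi_+X\Pi_+\ge0\}.$$
Let $G$ be a centered Gaussian linear functional with $\langle G(X)^2\rangle=\mathcal I(X)$. For a regular POVM, as $N_{\rm samples}\to\infty$, twice the difference of the maximized loglikelihoods converges in law [1-3] to
$$\lambda=v(T_+)-v(T),\qquad v(\mathcal C)=\max_{X\in\mathcal C}\,[2G(X)-\mathcal I(X)].\tag{1}$$
**All our results concern this limit variable.** Limits in $d$ are taken afterwards. Rescaling $\mathcal I$ does not change the law of $\lambda$.

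Statisticians know that tests between nested cones can misbehave [4], and that nuisance parameters on a boundary can make a $\chi^2$ threshold too low [5]. Our concern is the size of this effect for quantum state space.

Amelunxen, Lotz and Walvin [6] show that $\langle v(\mathcal C)\rangle$ is within a factor $K$ of its isotropic value when the condition number is $K$. Applied to each model separately, this leaves an uncertainty of order $(K-1)rd$ in $\langle\lambda\rangle$. Acharya, Kypraios and Guţă [7] extend the random-matrix method of [1] to the risk of projected least squares. Concordet [8] studies the different problem of testing the *rank* of a semidefinite matrix. We know of no earlier sharp worst-case bounds for (1).

## II. The Cost of One More Level

### A. Overview of Results

Below, $c$, $C$ and $r_0$ are positive absolute constants. The values of $c$ and $C$ may change between lines.

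*Pauli tomography* applies when $D$ is a power of 2. Each sample is used to measure one uniformly random Pauli observable $P\ne1$, with outcome $\pm1$. This POVM is regular when $|\mathrm{Tr}(\rho_0P)|<1$ for all $P\neq1$.

**Theorem 1 (Pauli tomography).** *For regular Pauli tomography:*

*(a) $\langle\lambda\rangle\le Cr^{2/3}d$ for every $\rho_0$ and $\nu$, and the standard deviation of $\lambda$ is at most $C\sqrt{rd}$.*

*(b) If $r_0\le r\le D/4$, there are $\rho_0$ and $\nu$ with $\langle\lambda\rangle\ge c\,r^{2/3}d$.*

*(c) For $r=2$ and $d\to\infty$, there are $\rho_0$ and $\nu$ with $\langle\lambda\rangle\ge(4-o(1))d$.*

By Chebyshev's inequality, in case (c) the $\chi^2_{2d+1}$ test at any fixed level rejects the true model with probability tending to one. Part (b), with a large fixed rank, does the same to any threshold that is a fixed multiple of $2d+1$, such as that of Akaike's criterion. At $r=D/4$, the $2d+1$ new parameters can improve the fit by an amount of order $d^{5/3}$.

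**Theorem 2 (General measurements).** *For regular POVMs:*

*(a) If the condition number is at most $K$, then*
$$\sqrt{\langle\lambda\rangle}\le\sqrt{K(2d+1)}+(\sqrt K-1)\sqrt{k_0},$$
*where $k_0$ depends only on $r$ and $n$, and $k_0\le(4+o(1))rn$ as $n\to\infty$.*

*(b) For fixed $K>1$ and $r=o(d)$, every $\rho_0$ admits a POVM of condition number $K$ with*
$$\langle\lambda\rangle=(4+o(1))(\sqrt K-1)^2\,rd.$$
*By (a), this is asymptotically the maximum if also $r\to\infty$.*

*(c) For every $\rho_0$, the supremum of $\langle\lambda\rangle$ over all regular POVMs is $(d-r)^2+2d$.*

**Theorem 3 (Almost isotropic measurements).** *Fix $r$ and let $d\to\infty$. Consider regular POVMs with condition number $1+\eta$, where $\eta=o(d^{-1/3})$. There is a deterministic $\theta\in\mathbb R^{2r}$, given in Equation (12), and a coupling with a standard Gaussian $\xi\in\mathbb R^{2r}$, such that*
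$$\lambda=4r+|\xi-\theta|^2+o_P(1+|\theta|^2).$$
*Always $|\theta|^2\le\eta^2rd$, and equality is attained by some POVM.*

So $\lambda$ converges in law to $4r+\chi^2_{2r}$ whenever $\eta=o(d^{-1/2})$. This law has mean $6r$, in agreement with [1]. At $\eta=a/\sqrt d$ the limit can have noncentrality $a^2r$, so the tolerance cannot be widened.

### B. Technical Details

#### 1. Separating the "L" from the "kite"

Following [1], we split the degrees of freedom into an unconstrained "L" and a constrained "kite". For general $\mathcal I$ this is the usual profiling of nuisance parameters (see, e.g., [8]).

Let $L=\{X\in V:\Pi X\Pi=0\}$ and $L_+=\{X\in V_+:\Pi_+X\Pi_+=0\}$. These subspaces have dimensions $r^2-1+2rn$ and $r^2-1+2r(n+1)$. On Hermitian $n\times n$ matrices define
$$Q(Y)=\min\{\mathcal I(X):X\in V,\ \Pi X\Pi=Y\},$$
and define $Q_+$ in the same way from $V_+$ and $\Pi_+$.

The inverse of a positive definite form $Q$ is $Q^{-1}(B)=\max_Y[2\mathrm{Tr}(BY)-Q(Y)]$. Convex duality gives
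$$\Psi_Q(B):=\max_{Y\ge0}\,[2\mathrm{Tr}(BY)-Q(Y)]=\min_{B'\ge B}Q^{-1}(B').\tag{2}$$
The function $\sqrt{\Psi_Q}$ is sublinear, since it is the support function of $\{Y\ge0:Q(Y)\le1\}$.

The kite's contribution is $k(Q)=\langle\Psi_Q(G_Q)\rangle$, where $G_Q$ is Gaussian with covariance $Q$. This is the statistical dimension [9] of the semidefinite cone in the metric $Q$. Splitting off $L$ and $L_+$ orthogonally in the Fisher metric gives
$$\langle\lambda\rangle=2r+k(Q_+)-k(Q).\tag{3}$$

**Lemma 1.** *On $n\times n$ matrices, $\frac12\le k(Q)\le n^2-\frac12$. For fixed $n$:*

*(i) $k(Q)\to\frac12$ if $Q$ stays bounded on traceless matrices of norm one, while $Q(Y)\ge s(\mathrm{Tr}\,Y)^2$ with $s\to\infty$.*

*(ii) $k(Q)\to n^2-\frac12$ if $Q(Y)=\|Y^\circ\|^2+s(\mathrm{Tr}\,Y)^2$ with $s\to0$, where $Y^\circ$ is the traceless part of $Y$.*

*Proof.* The cone contains a ray and lies in a half-space. These have statistical dimensions $\frac12$ and $n^2-\frac12$. In case (i), the trace-one slice of the cone has bounded $Q$-diameter and recedes from the origin, so the opening angle tends to zero. In case (ii), written in $Q$-orthonormal coordinates, the cones increase to fill an open half-space. ∎

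#### 2. Every Fisher information occurs

**Lemma 2.** *Every positive definite form on $V_+$ is proportional to the Fisher information of a regular POVM at $\rho_0$.*

*Proof.* Write the form as $\sum_{j=1}^p\mathrm{Tr}(A_jX)^2$ with Hermitian $A_j$. Shift each $A_j$ by a multiple of the identity so that $\mathrm{Tr}(A_j\rho_0)=0$. For small $\epsilon$, the operators $(1\pm\epsilon A_j)/(2p)$ form a regular POVM. Its Fisher information is $\epsilon^2/p$ times the given form. ∎

#### 3. Gaussian facts

We will use *Gaussian comparison*: increasing the covariance of a centered Gaussian cannot decrease the mean of a convex function.

In Fisher-adjusted coordinates, $v(\mathcal C)$ is the squared length of a projection onto a cone, and its gradient is twice that projection. The Gaussian Poincaré inequality therefore gives
$$\mathrm{Var}\,v(\mathcal C)\le4\langle v(\mathcal C)\rangle.\tag{4}$$

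A GUE($n$) matrix $W$ is a standard Gaussian in the Hilbert-Schmidt metric. Its spectrum follows the semicircle law of radius $2\sqrt n$, and $\langle\|W\|_\infty^2\rangle=(4+o(1))n$ [10]. Let $Y_*$ be $1/p$ times the projector onto its top $p$ eigenvectors, where $1\ll p\ll n$. Then
$$\mathrm{Tr}\,Y_*=1,\qquad\|Y_*\|^2=1/p,\qquad\langle\mathrm{Tr}(WY_*)\rangle=(2+o(1))\sqrt n.\tag{5}$$

The next estimate is the leading kite term of [1], with the rank replaced by a real parameter.

**Lemma 3.** *Let $Q(Y)=\|Y\|^2+(\mathrm{Tr}\,Y)^2/\omega$. Then $k(Q)\le\omega\langle\|W\|_\infty^2\rangle+1$. If $\omega$ is bounded below and $\omega=o(n)$, then $k(Q)=(4+o(1))\omega n$.*

*Proof.* We may write $G_Q=W+\zeta/\sqrt\omega$, with $\zeta$ an independent standard normal. Dropping $\|Y\|^2$ from (2) gives $\Psi_Q(G_Q)\le(\sqrt\omega\|W\|_\infty+\zeta)^2$, which proves the upper bound. For the lower bound, test $Y=2\omega\sqrt n\,Y_*$ with $\omega\ll p\ll n$. ∎

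We take $k_0$ in Theorem 2 to be this $k(Q)$ at $\omega=r$, which is the isotropic kite.

## III. Pauli Tomography and the Failure of the Wilks Threshold

Write $\rho_P=\mathrm{Tr}(\rho_0P)$. After rescaling, the Fisher information and its inverse are
$$\mathcal I(X)=\frac1D\sum_{P\ne1}\frac{\mathrm{Tr}(PX)^2}{1-\rho_P^2},\qquad\mathcal E(B)=\frac1D\sum_P(1-\rho_P^2)\,\mathrm{Tr}(PB)^2.$$
Thus $\mathcal I(X)\ge\|X\|^2$ and $\mathcal E(B)\le\|B\|^2$. The form $\mathcal E$ is defined for all Hermitian $B$, and ignores multiples of the identity.

### A. The Inverse Fisher Information as a Dirichlet Form

The upper bound rests on a contraction property of $\mathcal E$. Its ingredients are known: the Fourier identity for squared Pauli coefficients (see [11]), and the contraction property of noncommutative Dirichlet forms [12].

**Lemma 4.** *There is a self-adjoint unital channel $\Phi$ with $\mathcal E(B)=\mathrm{Tr}[B(B-\Phi(B))]$. For every 1-Lipschitz function $f$, $\mathcal E(f(B))\le\mathcal E(B)$.*

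*Proof.* Put $\pi_P=\mathrm{Tr}(\rho_0P\rho_0P)/D\ge0$ and $\Phi(B)=\sum_P\pi_PPBP$. Expanding $\rho_0$ in Pauli operators gives $\pi_P=D^{-2}\sum_{P'}\pm\rho_{P'}^2$, where the sign records whether $P$ and $P'$ commute. Orthogonality of these signs gives $\Phi(P')=\rho_{P'}^2P'$. This proves the first claim, including $\sum_P\pi_P=1$. It follows that
$$\mathcal E(B)=\tfrac12\sum_P\pi_P\|B-PBP\|^2.$$
For Hermitian $B,B'$, expanding in the two eigenbases shows that $\|f(B)-f(B')\|\le\|B-B'\|$. Apply this with $B'=PBP$. ∎

Regard matrices on the kernel as vanishing on the support of $\rho_0$. Then $Q_+^{-1}(B)=\mathcal E(B)$. For the smaller model, duality gives
$$Q^{-1}(B)=\max_{X\in V}[2\mathrm{Tr}(BX)-\mathcal I(X)]=\min\{\mathcal E(\tilde B):\tilde B\text{ compresses to }B\text{ on }\mathcal H_d\}.\tag{6}$$

Next we replace the noise by a GUE matrix. Let $W_+$ be GUE($n+1$) on the range of $\Pi_+$. Put $W=\Pi W_+\Pi$ and $R=\|W_+\|_\infty$, and define
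$$m=\Psi_Q(W),\qquad m_+=\Psi_{Q_+}(W_+).$$
These are the maxima of $2\mathrm{Tr}(W_+X)-\mathcal I(X)$ over $T$ and $T_+$.

**Lemma 5.** *We have $m\le m_+\le rR^2$. Both $k(Q)-\langle m\rangle$ and $k(Q_+)-\langle m_+\rangle$ lie in $[0,C\sqrt r\,d]$. Consequently*
$$\langle\lambda\rangle=\langle m_+-m\rangle+O(\sqrt r\,d).$$

*Proof.* For $X\in T_+$, put $\tau=\mathrm{Tr}(\Pi_+X)=-\mathrm{Tr}(\Pi_0X)$. Then $\mathrm{Tr}(W_+X)\le R\tau$ and $\mathcal I(X)\ge\|X\|^2\ge\tau^2/r$. This gives $m_+\le rR^2$.

Since $Q\ge1$, we may write $G_Q=W+G'$, with $G'$ independent of $W$ and of covariance $Q-1$. Convexity gives $k(Q)\ge\langle m\rangle$. Sublinearity and $\Psi_Q\le Q^{-1}$ give
$$\sqrt{k(Q)}\le\sqrt{\langle m\rangle}+\sqrt{\mathrm{tr}(1-Q^{-1})},$$
where $\mathrm{tr}$ is the trace of a form on matrix space. The same bounds hold for $Q_+$.

For $Q_+$, the trace is at most $\sum_P\rho_P^2=D\,\mathrm{Tr}\rho_0^2\le D$. In (6) we minimize over $2d+1$ parameters, so $\mathcal E-Q^{-1}$ has rank at most $2d+1$ and eigenvalues in $[0,1]$. The trace for $Q$ is therefore at most $3D$. Squaring, and using $\langle R^2\rangle\le Cd$ and (3), finishes the proof. ∎

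Lemma 5 implies $\langle v(T_+)\rangle\le Crd$. With (4), this proves the standard deviation bound in Theorem 1.

### B. Bounding $\langle\lambda\rangle$ from Above

The rest of Theorem 1(a) follows from Lemma 5 and a deterministic inequality.

**Lemma 6.** $m_+-m\le38\,r^{2/3}R^2$.

*Proof.* By (2) and (6), there is a Hermitian $\tilde B$ with $\mathcal E(\tilde B)=m$ whose compression $B$ to $\mathcal H_d$ satisfies $B\Pi_0=0$ and $B\ge W$. We turn it into a feasible dual point for $m_+$ by damping its large eigenvalues.

Set $\Lambda=r^{1/3}R$ and
$$f(x)=\Lambda-R-\frac{\Lambda^2}{\Lambda+R+\max(x,-R)}.$$
This function is 1-Lipschitz and takes values in $[-R,\Lambda-R]$. On $[-R,R]$ it satisfies $0\le x-f(x)\le4R^2/\Lambda$. On $\mathcal H_d\oplus\mathbb C\nu$, define
$$F=f(B)\oplus(\Lambda-R)=\Lambda-R-\Lambda^2\big[(\Lambda+R+B)^{-1}\oplus0\big].$$
We use the following consequence of block inversion twice. If $M>0$ has compression $M'$ to $\nu^\perp$, then $M^{-1}-(M'^{-1}\oplus0)$ is positive semidefinite of rank one.

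*Step 1: a feasible point.* On the range of $\Pi_+$,
$$(\Lambda+R+B)^{-1}\oplus0\le(\Lambda+R+W)^{-1}\oplus0\le(\Lambda+R+W_+)^{-1}.$$
Hence $F\ge f(W_+)\ge W_+-4R^2/\Lambda$ there. On the support of $\rho_0$, $F$ acts as the scalar $f(0)\le0$. So $F-f(0)+(4R^2/\Lambda)\Pi_+$ vanishes on the support and dominates $W_+$. Since $\mathcal E(\Pi_+)=\mathcal E(\Pi_0)\le r$, Equation (2) gives
$$\sqrt{m_+}\le\sqrt{\mathcal E(F)}+4r^{1/6}R.\tag{7}$$

*Step 2: its cost.* Since $B\ge-R$, interlacing shows that $\tilde B$ has at most one eigenvalue below $-R$. Raising that eigenvalue to $-R$ produces a matrix $\hat B$ whose compression differs from $B$ by rank at most one. Therefore
$$F-f(\tilde B)=\Lambda^2\big[(\Lambda+R+\hat B)^{-1}-(\Lambda+R+B)^{-1}\oplus0\big]$$
has rank at most two. Both $F$ and $f(\tilde B)$ have spectrum in $[-R,\Lambda-R]$, so their difference has trace norm at most $2\Lambda$.

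Their sum has spectrum in an interval of length $2\Lambda$, and $\Phi$ keeps the spectrum in that interval. Thus
$$\mathcal E(F)-\mathcal E(f(\tilde B))=\mathrm{Tr}\big[(F-f(\tilde B))\,(1-\Phi)(F+f(\tilde B))\big]\le4\Lambda^2.$$
Lemma 4 now gives $\mathcal E(F)\le m+4r^{2/3}R^2\le5rR^2$. Squaring (7) proves the claim, because $4+8\sqrt5+16<38$. ∎

### C. States That Attain the Bound

We choose a state at which diagonal matrix elements are measured very precisely. In $\mathcal M_d$, this precision will combine with positivity to forbid any population in a large part of the kernel. The extra level will remove that restriction.

#### 1. The construction

Partition the computational basis into $|0\rangle$, $|1\rangle$, and sets $\mathcal A$ and $\mathcal B$ of sizes $a$ and $b$.

- If $r=2$, take $\mathcal A$ empty.
- If $3\le r\le D/4$, let $\mathcal A$ consist of $r-2$ groups of size $\ell=\lfloor D/(2(r-2))\rfloor\ge2$. Then $D/3\le a\le D/2$.

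Let $\chi_g$ be the uniform superposition over group $g$, and $\chi$ the uniform superposition over $\mathcal B$. For $0<\alpha\le\frac12$ and $0<\epsilon<\frac12$, set
$$\psi=\sqrt\alpha\,|1\rangle+\sqrt{1-\alpha}\,\chi,\qquad\nu=\sqrt{1-\alpha}\,|1\rangle-\sqrt\alpha\,\chi,$$
$$\rho_0=(1-\epsilon)|0\rangle\langle0|+\frac{\epsilon}{r-1}\Big(\psi\psi^\dagger+\sum_g\chi_g\chi_g^\dagger\Big).$$
The kernel in $\mathcal H_d$ is $\mathcal K_A\oplus\mathcal K_B$. Here $\mathcal K_A$ consists of the vectors on $\mathcal A$ orthogonal to every $\chi_g$, and has dimension at least $a/2$. The space $\mathcal K_B$ consists of the vectors on $\mathcal B$ orthogonal to $\chi$, and has dimension $b-1$.

Every basis state is populated, so $1-2\epsilon\le\rho_P<1$ for diagonal $P\ne1$. All other nonidentity Paulis have $|\rho_P|\le\epsilon$. The measurement is therefore regular, and
$$\mathcal I(X)\ge\frac{\|\mathrm{diag}\,X\|^2}{4\epsilon}\ \text{ always},\qquad\mathcal I(X)\le\frac{\|X\|^2}{1-\epsilon^2}\ \text{ if }\mathrm{diag}\,X=0.\tag{8}$$

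Let $m^\circ$ and $m_+^\circ$ be the maxima of $2\mathrm{Tr}(W_+X)-\|X\|^2$ over the zero-diagonal matrices in $T$ and $T_+$. The cones do not depend on $\epsilon$. As $\epsilon\to0$, the maximizers for $m$ and $m_+$ stay bounded and their diagonals vanish. So (8), together with $\mathcal I(X)\ge\|X\|^2$, gives $m\to m^\circ$ and $m_+\to m^\circ_+$. The expectations converge too, by the bound $rR^2$.

Two observations distinguish the models. First, consider the diagonal matrix
$$Z=\sum_{j\in\mathcal B}|j\rangle\langle j|-\frac{1-\alpha}{\alpha}|1\rangle\langle1|.$$
Its compression to $\mathcal H_d$ is the projector onto $\mathcal K_B$. So a zero-diagonal $X\in T$ has zero trace on $\mathcal K_B$. By positivity, its kernel block is supported on $\mathcal K_A$.

Second, the larger model has no such restriction. Let $Y$ be Hermitian on $\mathcal K_B$, with computational-basis diagonal $(y_j)$. Put
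$$\phi=\sqrt b\sum_{j\in\mathcal B}y_j|j\rangle,\qquad\Delta(Y)=-\frac{\psi\phi^\dagger+\phi\psi^\dagger}{2\sqrt{1-\alpha}}.$$
Then $Y+\Delta(Y)$ has zero diagonal, $\Pi_+\Delta(Y)\Pi_+=0$, and
$$\|\Delta(Y)\|^2=\frac{b\sum_jy_j^2+(1-\alpha)(\mathrm{Tr}\,Y)^2}{2(1-\alpha)}.\tag{9}$$
Thus $Y+\Delta(Y)\in T_+$ whenever $Y\ge0$. Also $\nu^\dagger\phi=-\sqrt\alpha\,\mathrm{Tr}\,Y$, so $Y+\Delta(Y)\in V$ whenever $\mathrm{Tr}\,Y=0$.

#### 2. Rank two

Here $\mathcal K_B$ is the whole kernel, so $\mathrm{Tr}(\Pi X\Pi)=\mathrm{Tr}(ZX)$ for $X\in V$. By (8),
$$Q(Y)\ge\frac{(\mathrm{Tr}\,Y)^2}{4\epsilon\|Z\|^2}.$$
For traceless $Y$, the choice $X=Y+\Delta(Y)$ keeps $Q(Y)$ bounded as $\epsilon\to0$. Lemma 1(i) gives $k(Q)\to\frac12$.

For the larger model, take $Y=2\sqrt n\,Y_*$ from (5) and test $X=Y+\Delta(Y)$. The range of $Y_*$ is a uniformly random $p$-dimensional subspace of $\mathcal K_B$. Each diagonal entry of $pY_*$ therefore has second moment at most $p(p+1)/(n(n+1))$. Since $b=n+1$, this gives $\langle b\sum_jy_j^2\rangle\le(4+o(1))n$.

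Choose $\alpha=1/d$. Equations (5) and (9) yield
$$\langle m_+^\circ\rangle\ge(8-o(1))n-(4+o(1))n.$$
Now take $\epsilon$ small enough for each $d$. Since $k(Q_+)\ge\langle m_+\rangle$, Equation (3) proves Theorem 1(c). ∎

#### 3. Large rank

Take $\alpha=\frac12$. Let $\hat X$ attain $m^\circ$, let $\hat Y$ be its kernel block, and put $\tau=\mathrm{Tr}\,\hat Y$. Deleting the entries of $\hat X$ outside $\mathcal A\times\mathcal A$ preserves feasibility and $\hat Y$. So $\hat X$ is supported on $\mathcal A\times\mathcal A$, and depends only on the block $W_A$ of $W$ on $\mathcal K_A$.

Optimality under rescaling gives $m^\circ=\|\hat X\|^2=\mathrm{Tr}(W\hat Y)\le R\tau$. We also have $\tau^2\le r\|\hat X\|^2$. We claim that, for large $D$,
$$\langle\|\hat Y\|^2\rangle\le CrD,\qquad\langle\tau^2\rangle\le Cr^2D,\qquad\langle\tau\rangle\ge c\,r\sqrt D.\tag{10}$$
The first two bounds follow from $m^\circ\le rR^2$.

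For the third, let $Y$ be the projector onto the positive eigenspace of $W_A$. Its diagonal entries $y_j$ lie in $[0,1]$. Cancel them by adding
$$-\tfrac12\sum_g(\chi_g\phi_g^\dagger+\phi_g\chi_g^\dagger),\qquad\phi_g=\sqrt\ell\sum_{j\in g}y_j|j\rangle.$$
The result is a zero-diagonal element of $T$ with kernel block $Y$ and squared norm at most $a+\ell a\le2\ell a$. By the semicircle law, with probability at least $\frac12$ we have both $\mathrm{Tr}(W_AY)\ge ca^{3/2}$ and $R\le3\sqrt D$. On that event, optimizing the scale gives $m^\circ\ge ca^2/\ell\ge crD$. Then $\tau\ge m^\circ/R$ proves (10).

We now rotate a little of $\hat Y$ into $\mathcal K_B$. Let $\Gamma:\mathcal K_A\to\mathcal K_B$ be the off-diagonal block of $W$. Its entries are standard complex Gaussians, independent of $\hat X$. For a constant $s>0$, put $Y_B=s^2\Gamma\hat Y\Gamma^\dagger$ and
$$X=\hat X+s(\Gamma\hat Y+\hat Y\Gamma^\dagger)+Y_B+\Delta(Y_B).$$
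This matrix has zero diagonal and kernel block $(1+s\Gamma)\hat Y(1+s\Gamma)^\dagger\ge0$. It is therefore feasible for $m_+^\circ$. Its four terms are mutually orthogonal.

Condition on $W_A$. The second term adds $4s(b-1)\tau$ to the mean of $2\mathrm{Tr}(W_+X)$, and $2s^2(b-1)\|\hat Y\|^2$ to the mean of $\|X\|^2$. The last two terms add nothing to the mean of $\mathrm{Tr}(W_+X)$.

Each diagonal entry $y_j$ of $Y_B$ is a Gaussian quadratic form, with second moment at most $2s^4\tau^2$. By (9) and $\|Y_B\|^2\le(\mathrm{Tr}\,Y_B)^2\le b\sum_jy_j^2$, the last two terms add at most $5s^4b^2\tau^2$ to the mean of $\|X\|^2$. Hence
$$\langle m_+^\circ-m^\circ\rangle\ge4s(b-1)\langle\tau\rangle-2s^2b\langle\|\hat Y\|^2\rangle-5s^4b^2\langle\tau^2\rangle.$$

Take $s=\delta r^{-1/3}D^{-1/2}$. By (10), the right side is at least $(c\delta-C\delta^2-C\delta^4)r^{2/3}D$. Fix a small absolute constant $\delta$, and then take $\epsilon$ small. For $r\ge r_0$, this gain dominates the $O(\sqrt r\,d)$ error in Lemma 5. This proves Theorem 1(b). ∎

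## IV. Dependence on the Condition Number

In this section and the next, we remove the directions $L$, which both models share. Normalize $\mathcal I$ to have smallest eigenvalue 1. Let $U$ be the Hilbert-Schmidt orthogonal complement of $L$ in $V_+$, and define
$$\mathcal J(x)=\min_{X\in x+L}\mathcal I(X),\qquad x\in U.$$
Then $1\le\mathcal J\le K$. The contribution of $L$ cancels in (1). So $\lambda=v(T_+\cap U)-v(T\cap U)$, where $v$ is now computed with the form $\mathcal J$ and a Gaussian $G$ of covariance $\mathcal J$.

### A. The Upper Bound

The orthogonal projection onto $V$ compresses $X$ to $\mathcal H_d$ and adds $\nu^\dagger X\nu/d$ times the identity on $\mathcal H_d$. It therefore maps $T_+$ into $T$. It also preserves $U$, since $L\subset V$.

We can thus write the maximizer for the larger model as $x_1e_1+x_2e_2$ with $x_1\ge0$. Here $e_1\in T\cap U$ and $e_2\perp V$ are unit vectors. Let $M$ be the $2\times2$ matrix of $\mathcal J$ on their span, and put $\gamma=\max(G(e_1),0)$ and $\beta=G(e_2)$.

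The larger model achieves at most $(\gamma,\beta)M^{-1}(\gamma,\beta)^T$. The smaller achieves at least $\gamma^2/M_{11}$ along $e_1$. Subtracting,
$$\lambda\le(M^{-1})_{22}\Big(\beta-\frac{M_{12}}{M_{11}}\gamma\Big)^2.$$
The spectrum of $M$ lies in $[1,K]$, so $(M^{-1})_{22}\le1$ and $M^{-1}\le(K+1-M)/K$. The latter gives the Shisha-Mond inequality [13]:
$$(M^{-1})_{22}\frac{M_{12}^2}{M_{11}^2}=(M^{-1})_{11}-\frac1{M_{11}}\le\frac{K+1-M_{11}}K-\frac1{M_{11}}\le\big(1-K^{-1/2}\big)^2.$$
Consequently $\sqrt\lambda\le|\beta|+(1-K^{-1/2})\gamma$.

Now $|\beta|$ is at most the length of the projection of $G$ onto the $(2d+1)$-dimensional complement of $V$. Likewise, $\gamma$ is at most the length of its projection onto $T\cap U$. Gaussian comparison gives $\langle\beta^2\rangle\le K(2d+1)$ and $\langle\gamma^2\rangle\le Kk_0$. Minkowski's inequality proves Theorem 2(a). ∎

### B. Measurements That Attain It

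It suffices to couple two directions: the total population of the kernel, and one coherence between the support and the extra level.

Let $t_+$ be the unit vector along $\Pi_+/(n+1)-\Pi_0/r$. Let $u$ be a unit vector in $L_+$ orthogonal to $L$. Take $\mathcal I$ to be a positive $2\times2$ matrix $M$ on the span of $(t_+,u)$, and the identity on its complement. Lemma 2 realizes this form up to scale. Directly from the definitions,
$$Q(Y)=\|Y\|^2+\Big[s\Big(\frac1r+\frac1{n+1}\Big)-\frac1{n+1}\Big](\mathrm{Tr}\,Y)^2,\qquad s=M_{11}.\tag{11}$$
The larger model may also minimize over the $u$ coordinate. So $Q_+$ is given by (11) with $s$ replaced by $s_+=1/(M^{-1})_{11}$.

For Theorem 2(b), choose $M^{-1}$ with eigenvalues $1$ and $K$, and with $(M^{-1})_{22}=\sqrt K$. Then $1/s=\sqrt K$ and $1/s_+=K+1-\sqrt K$. Lemma 3 and Equation (3) give
$$\langle\lambda\rangle=(4+o(1))\,rd\Big(\frac1{s_+}-\frac1s\Big)=(4+o(1))(\sqrt K-1)^2rd.$$

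For Theorem 2(c), Lemma 1 and Equation (3) show that every regular POVM satisfies
$$\langle\lambda\rangle\le2r+(n+1)^2-1=n^2+2d.$$
Take $M_{11}=s$, $M_{22}=1$ and $M_{12}=\sqrt{s-1/s}$, so that $s_+=1/s$. As $s\to\infty$, Lemma 1(i) applies to $Q$ and Lemma 1(ii) applies to $Q_+$. The bound is therefore approached. ∎

## V. A Null Theory for Almost Isotropic Fisher Information

We now prove Theorem 3, so $r$ is fixed and $1\le\mathcal J\le1+\eta$. Let $t$ be the unit vector along $\Pi/n-\Pi_0/r$. Let $u_1,\dots,u_{2r}$ be an orthonormal basis for the complement of $L$ in $L_+$. Define
$$\theta_i=2\sqrt{rd}\;\mathcal J(t,u_i).\tag{12}$$
The form $\mathcal J-(1+\eta/2)$ has norm at most $\eta/2$, so $|\theta|\le\eta\sqrt{rd}$. Equality holds when $\mathcal I$ is the identity plus $\eta$ times the projector onto $(t+u_1)/\sqrt2$. Lemma 2 realizes this choice.

Give $x\in U$ the coordinates $(Y,y,\kappa,u)$, where $u\in\mathbb R^{2r}$ lists its components along the $u_i$, and
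$$\Pi_+x\Pi_+=\begin{pmatrix}Y&y\\y^\dagger&\kappa\end{pmatrix},\qquad\|x\|^2=\|Y\|^2+2|y|^2+\kappa^2+\frac{(\mathrm{Tr}\,Y+\kappa)^2}r+|u|^2.$$

### A. Expanding Around the Smaller Model's Fit

The subspaces $\{(Y,0,0,0)\}$ and $\{(0,y,0,u)\}$ are orthogonal. Label them 1 and 2. Represent the restrictions of $G$ to them using independent standard Gaussians $g_1,g_2$:
$$G_1=\mathcal J_{11}^{1/2}g_1,\qquad G_2=\mathcal J_{21}\mathcal J_{11}^{-1/2}g_1+(\mathcal J_{22}-\mathcal J_{21}\mathcal J_{11}^{-1}\mathcal J_{12})^{1/2}g_2.$$
Each $G_i-g_i$ has covariance at most $2\eta^2$. We may write
$$g_1(Y)=\mathrm{Tr}(WY)+\zeta\,\mathrm{Tr}\,Y/\sqrt r,\qquad g_2(y,u)=2\,\mathrm{Re}\,h^\dagger y+\xi\cdot u.$$
Here $W$ is GUE($n$), $h\in\mathbb C^n$ is a standard complex Gaussian, and $\zeta,\xi$ are standard real Gaussians. All four are independent. The coefficient of $\kappa$ in $G$ is $O_P(1)$.

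Let $\hat x=(\hat Y,0,0,0)$ be the maximizer for the smaller model. Gaussian comparison gives $\langle\|\hat x\|^2\rangle\le(1+\eta)k_0=O(n)$. Define $S,\tilde h,\tilde q,\tilde\xi$ by
$$G(x)-\mathcal J(\hat x,x)=-\mathrm{Tr}(SY)+2\,\mathrm{Re}\,\tilde h^\dagger y-\tilde q\kappa+\tilde\xi\cdot u.$$
Optimality means $S\ge0$ and $S\hat Y=0$. Both $S$ and $\hat Y$ are independent of $h$. Expanding the objective at $\hat x$ gives the exact formula
$$\lambda=\max_{x\in T_+\cap U}\Big[-2\mathrm{Tr}(SY)+4\,\mathrm{Re}\,\tilde h^\dagger y-2\tilde q\kappa+2\tilde\xi\cdot u-\mathcal J(x-\hat x)\Big].\tag{13}$$

Put $q=\mathrm{Tr}\,\hat Y/r$ and $H=\hat Y-S+q$. Then $\hat Y$ and $S$ are the positive and negative parts of $H-q$. At isotropy, this is the truncation rule of [14] that is analyzed in [1]. We have
$$\mathcal J(\hat x,x)=\mathrm{Tr}(\hat YY)+q(\mathrm{Tr}\,Y+\kappa)+O(\eta\|\hat x\|\|x\|).$$
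Test this on rank-one $Y$, on $y$, and on $\kappa$, and bound $G_i-g_i$ by Gaussian comparison. The result is
$$\|H-W\|_\infty+|\tilde h-h|+|\tilde q-q|=O_P(1+\eta\sqrt n).\tag{14}$$

### B. The Eigenvalues of the Fit

Define $e_j$ so that the semicircle law of radius $2\sqrt n$ assigns mass $j/n$ to $[2\sqrt n-e_j,2\sqrt n]$. Then $e_j\asymp j^{2/3}n^{-1/6}$. We use the following consequence of eigenvalue rigidity [15]. With probability tending to one, the $j$th largest eigenvalue of $W$ is within 1 of $2\sqrt n-e_j$, simultaneously for all $j$.

Because $\eta=o(n^{-1/3})$, we can choose a deterministic $\mu$ with
$$n^{1/10}+\eta\sqrt n\ll\mu\ll n^{1/6}.$$
By (14), with probability tending to one, $|\tilde h-h|\le\mu$ and the eigenvalues of $H$ are within $\mu$ of the values $2\sqrt n-e_j$.

The number $q$ solves $\mathrm{Tr}(H-q)_+=rq$. The left side decreases in $q$ and vanishes at $2\sqrt n+\mu$. At $2\sqrt n-3\mu$ it is at least
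$$\mu\,\#\{j:e_j\le\mu\}\asymp\mu^{5/2}n^{1/4}\gg\sqrt n.$$
So $|q-2\sqrt n|\le3\mu$, and the eigenvalues of $q-H$ are within $4\mu$ of the $e_j$. It follows that
$$\|\hat Y\|_\infty\le4\mu,\qquad\mathrm{Tr}\,\hat Y=(2r+o(1))\sqrt n,\qquad\|\hat Y\|^2=o(n^{2/3}).\tag{15}$$

The component of $\hat x$ along $t$ is thus $(2+o(1))\sqrt{rd}$. Its remaining part is orthogonal to the $u_i$ and has norm at most $\|\hat Y\|$. Since $\eta\|\hat Y\|=o_P(1)$,
$$\tilde\xi=\xi-\theta+o_P(1+|\theta|).\tag{16}$$

Call the $j$th eigenvector of $H$ *low* if $e_j\le8\mu$, and *high* otherwise. The low space has dimension $O(\mu^{3/2}n^{1/4})=o(\sqrt n)$ and contains the range of $\hat Y$. On the high space, the eigenvalues of $S$ satisfy $s_j\ge e_j/2\ge4\mu$. Hence
$$\sum_{\rm high}\frac1{s_j}=(1+o(1))\sqrt n,\qquad\sum_{\rm high}\frac1{s_j^2}=O(n^{1/3}).$$
The first estimate follows by dominated convergence from $\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi(2-x)}\,dx=1$.

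Split $\tilde h=\tilde h_{\rm lo}+\tilde h_{\rm hi}$, and let $z=S^{-1}\tilde h_{\rm hi}$ in the high space. Then
$$\begin{gathered}|\tilde h_{\rm lo}|^2=o_P(\sqrt n),\qquad\tilde h^\dagger z=(1+o_P(1))\sqrt n,\qquad|z|^2=O_P(n^{1/3}),\\\tilde h^\dagger\hat Y\tilde h=(2r+o_P(1))\sqrt n,\qquad|\hat Y\tilde h|^2=o_P(n^{2/3}).\end{gathered}\tag{17}$$
To verify these, first replace $\tilde h$ by $h$. For $A\ge0$ independent of $h$, the form $h^\dagger Ah$ has conditional mean $\mathrm{Tr}A$ and variance $\mathrm{Tr}A^2$. Markov's and Chebyshev's inequalities then give all five estimates. On $\tilde h-h$, the five forms are at most $\mu^2$, $\mu/4$, $1/16$, $4\mu^3$ and $16\mu^4$. Each is negligible on the corresponding scale, so Cauchy-Schwarz gives (17).

### C. Computing $\lambda$

Put $\beta=\tilde q-\tilde h^\dagger z=(1+o_P(1))\sqrt n$.

*Upper bound.* When $\beta>0$, both matrices
$$\begin{pmatrix}S&-\tilde h_{\rm hi}\\-\tilde h_{\rm hi}^\dagger&\tilde h^\dagger z\end{pmatrix},\qquad\begin{pmatrix}\tilde h_{\rm lo}\tilde h_{\rm lo}^\dagger/\beta&-\tilde h_{\rm lo}\\-\tilde h_{\rm lo}^\dagger&\beta\end{pmatrix}$$
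are positive semidefinite. Pair their sum with the kernel block of $x$. This bounds the first three terms of (13) by $2\tilde h_{\rm lo}^\dagger Y\tilde h_{\rm lo}/\beta$. Also $\mathcal J(x-\hat x)\ge\|Y-\hat Y\|^2+|u|^2$. Maximizing freely over $Y$ and $u$, and using (17),
$$\lambda\le\frac{2\tilde h^\dagger\hat Y\tilde h}\beta+\frac{|\tilde h_{\rm lo}|^4}{\beta^2}+|\tilde\xi|^2=4r+|\tilde\xi|^2+o_P(1).$$

*Lower bound.* Let $w=\tilde h/\beta$ and choose
$$Y=(1+zw^\dagger)\hat Y(1+wz^\dagger),\qquad\kappa=w^\dagger\hat Yw,\qquad y=\hat Yw+\kappa z,\qquad u=\tilde\xi.$$
The kernel block is $A\hat YA^\dagger$, where $A$ has block rows $1+zw^\dagger$ and $w^\dagger$. So this point is feasible. Using $S\hat Y=0$, the first three terms of (13) sum to $2\beta\kappa=4r+o_P(1)$.

By (17), $\kappa=O_P(n^{-1/2})$ and $|\hat Yw|=o_P(n^{-1/6})$. The trace norm of $Y-\hat Y$ is at most $2|z||\hat Yw|+\kappa|z|^2=o_P(1)$, and $|y|=o_P(1)$. Therefore $\mathcal J(x-\hat x)\le(1+\eta)|\tilde\xi|^2+o_P(1)$, and
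$$\lambda\ge4r+(1-\eta)|\tilde\xi|^2-o_P(1).$$
The two bounds, together with (16), prove Theorem 3. ∎

## VI. Conclusions and Discussion

The isotropic prediction of [1] for one extra level can be sharpened to a full limit law, $4r+\chi^2_{2r}$, at fixed rank. A bound on the condition number guarantees this law only when it is $1+o(d^{-1/2})$. Some natural experiments meet that requirement. Pauli tomography does whenever $\max_{P\ne1}\rho_P^2=o(d^{-1/2})$, which holds with high probability for Haar-random pure states.

Outside that range, an extra level can weaken the positivity constraint on the levels already present. It then lets the model fit noise that the smaller model could not reach. This is why $2d+1$ new parameters can be worth order $d^{5/3}$ in Pauli tomography, and order $d^2$ in general. For regular POVMs, dropping positivity from *both* fits restores the $\chi^2_{2d+1}$ limit.

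These results have limits. The sample size tends to infinity first. The Pauli examples use small nonzero eigenvalues and a specially chosen extra level, so they may need very many samples to become visible. We have not treated measurements in full local Pauli bases, and we have not determined the sharp constant in Theorem 2 when both $r$ and $K$ are fixed.

## References

[1] T. L. Scholten and R. Blume-Kohout, Behavior of the maximum likelihood in quantum state tomography, arXiv:1609.04385.

[2] H. Chernoff, On the distribution of the likelihood ratio, Ann. Math. Statist. **25**, 573 (1954).

[3] S. G. Self and K.-Y. Liang, Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions, J. Amer. Statist. Assoc. **82**, 605 (1987).

[4] J. A. Menéndez and B. Salvador, Anomalies of the likelihood ratio test for testing restricted hypotheses, Ann. Statist. **19**, 889 (1991).

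[5] L. Kopylev and B. Sinha, On the asymptotic distribution of likelihood ratio test when parameters lie on the boundary, Sankhya B **73**, 20 (2011).

[6] D. Amelunxen, M. Lotz and J. Walvin, Effective condition number bounds for convex regularization, arXiv:1707.01775.

[7] A. Acharya, T. Kypraios and M. Guţă, A comparative study of estimation methods in quantum tomography, arXiv:1901.07991.

[8] D. Concordet, Nonstandard likelihood-ratio limits under semidefinite rank constraints, arXiv:2607.13761.

[9] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, arXiv:1303.6672.

[10] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[11] D. Gross, S. Nezami and M. Walter, Schur-Weyl duality for the Clifford group with applications, Commun. Math. Phys. **385**, 1325 (2021).

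[12] E. B. Davies and J. M. Lindsay, Non-commutative symmetric Markov semigroups, Math. Z. **210**, 379 (1992).

[13] O. Shisha and B. Mond, Bounds on differences of means, in *Inequalities* (Academic Press, 1967).

[14] J. A. Smolin, J. M. Gambetta and G. Smith, Efficient method for computing the maximum-likelihood quantum state from measurements with additive Gaussian noise, Phys. Rev. Lett. **108**, 070502 (2012).

[15] L. Erdős, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, Adv. Math. **229**, 1435 (2012).
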